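\documentclass[aps,pre,twocolumn]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\ini}{\text{i}}
\newcommand{\fin}{\text{f}}
\newcommand{\irr}{\text{irr}}
\newcommand{\unb}{\text{u}}

\begin{document}

\title{A tangent construction for the optimal work\\
in a harmonic trap with bounded stiffness}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  We consider an overdamped Brownian particle in a harmonic trap,
  which has to be taken from one equilibrium state to another at fixed
  temperature and in a given time. The stiffness is piecewise
  continuous and obeys $0\leq\kappa\leq\kappa_{\max}$. Plata,
  Gu\'ery-Odelin, Trizac and Prados obtained the protocol of least
  mean work from Pontryagin's principle. We give a short proof of
  their result that uses only one-variable calculus. The relaxation
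  curve at extreme stiffness that ends at the target is a barrier for
  the standard deviation of the position. When the target is
  accessible but the barrier obstructs the straight path, the optimal
  path follows a tangent to the barrier and then the barrier
  itself. One integration by parts shows that the minimum is global
  and unique, for compression and decompression at once.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A system in contact with a thermal bath needs time to adjust to a
change of its external parameters. This time can be shortened by
varying the parameters according to a well-chosen protocol, as has
been demonstrated with a colloidal particle in an optical trap of
adjustable stiffness $\kappa$~\cite{martinez}. The price of speed is
that the mean work exceeds the free energy difference. One is thus led
to ask which protocol links two equilibrium states in a time
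$t_{\fin}$ with the least work.

For an overdamped particle in a harmonic trap, and with no restriction
on $\kappa$, the answer is due to Schmiedl and
Seifert~\cite{schmiedl08}; see also \cite{schmiedl07,aurell}. The
standard deviation of the position must vary linearly in time. For
small $t_{\fin}$, this calls for a stiffness that is either negative
or very large, and ordinary traps provide neither.

Plata, Gu\'ery-Odelin, Trizac and Prados~\cite{plata} therefore
imposed the constraint
\begin{equation}\label{eq:bounds}
  0\leq\kappa(t)\leq\kappa_{\max},
\end{equation}
and found three regimes. For short times, the target is out of
reach. For long times, the linear solution survives. In between, a
linear branch is smoothly matched to a branch on which $\kappa$ equals
one of its bounds.

Their derivation rests on Pontryagin's maximum
principle~\cite{pontryagin}. Conjugate variables are introduced, and
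maximising the Hamiltonian divides the phase space into three
regions. The canonical equations are then analysed to show that the
stiffness never leaves a bound once it has reached it, a step that is
written out for decompression only. Since the principle is a necessary
condition, an additional argument is needed to certify that the
extremal is a minimiser. We know of no other derivation. The
review~\cite{review} presents the result in the same framework, which
is also that of the later studies of underdamped
particles~\cite{baldovin} and of bounded temperature
control~\cite{patron}. A geometric argument exists for a different
question, the maximum efficiency of cycles with bounded
controls~\cite{ye}.

In this work, we prove the result of Ref.~\cite{plata} without control
theory. The key observation is that a single consequence of
\eqref{eq:bounds} suffices to bound the work from below: the standard
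deviation stays on one side of a fixed curve. The problem then becomes
that of a string pulled tight over an obstacle. Such ``taut string''
solutions are classical. They appear in Dantzig's treatment of a
control problem of Bellman~\cite{dantzig} and in transmission
scheduling~\cite{zafer}, and checking them by an integration by parts
is standard for obstacle problems~\cite{kinderlehrer}. The optimal
protocol and its explicit formulas belong to Ref.~\cite{plata}. Our
contribution is the reduction to an obstacle and the resulting proof,
which relies on no result from these references.

The paper is organised as follows. In Sec.~\ref{sec:problem}, we set
up the problem and derive the barrier. The unconstrained optimum is
recalled in Sec.~\ref{sec:unbounded}. Section~\ref{sec:bounded}
contains the theorem and its proof, followed by the explicit formulas
for decompression and compression. Consequences for the phase diagram
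and the work are drawn in Sec.~\ref{sec:phase}, and
Sec.~\ref{sec:conclusions} concludes.

\section{The control problem}\label{sec:problem}

\subsection{Statement}

Let $\gamma$ be the friction coefficient, $T$ the temperature and
$\kappa_{\ini}$ the initial stiffness. We measure stiffness, time,
length and energy in units of $\kappa_{\ini}$, $\gamma/\kappa_{\ini}$,
$\sqrt{k_{B}T/\kappa_{\ini}}$ and $k_{B}T$. The position obeys
$\dot{x}=-\kappa x+\sqrt{2}\,\xi$, where $\xi$ is a unit Gaussian
white noise. Starting from equilibrium, $x$ remains a centred Gaussian
variable, whose standard deviation $y$ satisfies
\begin{equation}\label{eq:evol}
  \frac{d}{dt}y^{2}=2-2\kappa y^{2},
  \quad\text{i.e.}\quad
  \dot{y}=\frac{1}{y}-\kappa y .
\end{equation}
Equilibrium at both ends of the process means that
\begin{subequations}\label{eq:bc}
\begin{align}
  \kappa(0)&=1, & \kappa(t_{\fin})&=\kappa_{\fin}, \label{eq:bc-k}\\
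  y(0)&=1, & y(t_{\fin})&=y_{\fin}\equiv 1/\sqrt{\kappa_{\fin}}.
  \label{eq:bc-y}
\end{align}
\end{subequations}
We take $t_{\fin}>0$, $\kappa_{\max}\geq1$ and
$0<\kappa_{\fin}\leq\kappa_{\max}$, and leave aside the trivial case
$\kappa_{\fin}=1$.

As in Ref.~\cite{plata}, protocols are piecewise continuous: they may
have finitely many finite jumps, also at $t=0$ and $t=t_{\fin}$. The
linear equation for $y^{2}$ then has a positive solution, so $y$ is
positive, continuous and piecewise $C^{1}$. Conversely, any such $y$
is generated by
\begin{equation}\label{eq:inverse}
  \kappa=\frac{1}{y^{2}}-\frac{\dot{y}}{y}.
\end{equation}
Changing $\kappa$ at finitely many instants does not affect $y$. Hence
\eqref{eq:bc-k} can always be met, and uniqueness of a protocol is
understood up to such changes. We call a protocol, and its path $y$,
\emph{admissible} if \eqref{eq:bounds} and \eqref{eq:bc} hold.

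The mean work is $W=\frac{1}{2}\int y^{2}\,d\kappa$, jumps
included~\cite{sekimoto}. Since $\kappa y^{2}=1$ at both ends,
$W=-\int_{0}^{t_{\fin}}dt\,\kappa y\dot{y}$. Substituting
$\kappa y=1/y-\dot{y}$ gives
\begin{equation}\label{eq:work}
  W=\frac{1}{2}\ln\kappa_{\fin}+W_{\irr}[y],
  \qquad
  W_{\irr}[y]=\int_{0}^{t_{\fin}}dt\,\dot{y}^{2}.
\end{equation}
The problem is to minimise $W_{\irr}$ over the admissible paths.

\subsection{The barrier}\label{sec:barrier}

To treat both kinds of process together, we put
\begin{equation}
  (\sigma,k)=
  \begin{cases}
    (+1,0), & \kappa_{\fin}<1 \text{ (decompression)},\\
    (-1,\kappa_{\max}), & \kappa_{\fin}>1 \text{ (compression)}.
  \end{cases}
\end{equation}
Thus $\sigma$ is the sign of $y_{\fin}-1$, and \eqref{eq:bounds}
implies $\sigma(\kappa-k)\geq0$. When the stiffness is held at $k$,
the evolution is $\dot{y}=v(y)$, with
\begin{equation}\label{eq:v}
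  v(z)=\frac{1}{z}-kz, \qquad v'(z)=-\frac{1}{z^{2}}-k<0 .
\end{equation}

Suppose that $\kappa_{\fin}<\kappa_{\max}$, and let $I$ be the closed
interval with endpoints $1$ and $y_{\fin}$. Then $\sigma v>0$ on $I$;
for compression, this is because
$kz^{2}\geq\kappa_{\max}/\kappa_{\fin}>1$ there. At stiffness $k$, the
interval $I$ is therefore crossed in the finite time
\begin{equation}\label{eq:tmin}
  t^{\min}=\int_{1}^{y_{\fin}}\frac{dz}{v(z)} .
\end{equation}
Let $b(t)$ be this motion, timed so as to arrive at $t_{\fin}$:
\begin{equation}\label{eq:b}
  \dot{b}=v(b), \quad b(t_{\fin})=y_{\fin}, \quad
  t_{\fin}-t^{\min}\leq t\leq t_{\fin}.
\end{equation}
It runs strictly monotonically from $1$ to $y_{\fin}$.

For any admissible $y$, subtracting the equations for $y^{2}$ and
$b^{2}$ yields
\begin{equation}\label{eq:comparison}
  \frac{d}{dt}\left[\sigma e^{2kt}\left(y^{2}-b^{2}\right)\right]
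  =-2\sigma(\kappa-k)\,e^{2kt}y^{2}\leq0 .
\end{equation}
The bracket vanishes at $t_{\fin}$, so it is non-negative at earlier
times. As $y$ and $b$ are positive,
\begin{equation}\label{eq:barrier}
  \sigma\left[y(t)-b(t)\right]\geq0
\end{equation}
at every $t\in[0,t_{\fin}]$ where $b$ is defined. In words, a path
that falls behind $b$ can no longer arrive on time.

The same computation settles the borderline case
$\kappa_{\fin}=\kappa_{\max}>1$. There, the constant
$b\equiv y_{\fin}$ solves $\dot{b}=v(b)$, and \eqref{eq:barrier} would
give $y(0)\leq y_{\fin}<1$. This target is thus inaccessible for every
$t_{\fin}$.

\section{Unbounded stiffness}\label{sec:unbounded}

Let us drop \eqref{eq:bounds} for a moment, and write
$m_{\unb}=(y_{\fin}-1)/t_{\fin}$ for the mean velocity. Every path
obeying \eqref{eq:bc-y} has
\begin{equation}
  W_{\irr}[y]=m_{\unb}^{2}t_{\fin}
  +\int_{0}^{t_{\fin}}dt\,(\dot{y}-m_{\unb})^{2}.
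\end{equation}
The only minimiser is the straight line $y_{\unb}=1+m_{\unb}t$. Its
protocol follows from \eqref{eq:inverse}, and its irreversible work
has the known value~\cite{schmiedl08}
\begin{equation}\label{eq:Wu}
  W_{\irr,\unb}^{*}=\frac{(y_{\fin}-1)^{2}}{t_{\fin}} .
\end{equation}

\section{Bounded stiffness}\label{sec:bounded}

When the straight line crosses the barrier, we replace it with a
tangent, as in Fig.~\ref{fig:tangent}. Consider a path that goes from
$1$ to a point $z\in I$ at the constant velocity $v(z)$, and from $z$
to $y_{\fin}$ at stiffness $k$. Its duration is
\begin{equation}\label{eq:theta}
  \theta(z)=\frac{z-1}{v(z)}+\int_{z}^{y_{\fin}}\frac{ds}{v(s)},
\end{equation}
both terms being non-negative. At the ends of $I$,
\begin{equation}\label{eq:tu}
  \theta(1)=t^{\min}, \qquad
  \theta(y_{\fin})=\frac{y_{\fin}-1}{v(y_{\fin})}\equiv t^{\unb}.
\end{equation}
The derivative
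\begin{equation}\label{eq:theta-prime}
  \theta'(z)=-\frac{(z-1)\,v'(z)}{v(z)^{2}}
\end{equation}
has the sign of $z-1$. Hence $\theta$ increases strictly from
$t^{\min}$ to $t^{\unb}$ as $z$ moves from $1$ to $y_{\fin}$, and
takes each value in between exactly once. (A similar monotonicity
fixes the switching time for temperature control in
Ref.~\cite{patron}.) We can now state the result of Ref.~\cite{plata},
with global optimality and uniqueness included.

\begin{figure}
\centering
\begin{tikzpicture}[x=0.46cm,y=0.95cm]
  \fill[black!12] plot[domain=1:5,samples=50] ({(\x*\x+3)/2},\x)
    -- (14,1) -- cycle;
  \draw[->] (0,1) -- (15,1) node[right] {$t$};
  \draw[->] (0,1) -- (0,5.4) node[above] {$y$};
  \draw plot[domain=1:3,samples=30] ({(\x*\x+3)/2},\x);
  \draw[dashed] (0,1) -- (14,5);
  \draw[very thick] (0,1) -- (6,3);
  \draw[very thick] plot[domain=3:5,samples=30] ({(\x*\x+3)/2},\x);
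  \draw[dotted] (0,3) node[left] {$y^{J}$} -- (6,3)
    -- (6,1) node[below] {$t^{J}$};
  \draw[dotted] (0,5) node[left] {$y_{\fin}$} -- (14,5)
    -- (14,1) node[below] {$t_{\fin}$};
  \node[left] at (0,1) {$1$};
  \node[below] at (2,1) {$t_{\fin}-t^{\min}$};
  \node at (3.2,1.4) {$b$};
  \fill (6,3) circle (2pt);
\end{tikzpicture}
\caption{\label{fig:tangent} The construction for a decompression with
  $\kappa_{\fin}=1/25$ and $t_{\fin}=14$. No admissible path enters
  the grey region under $b$, which rules out the unconstrained optimum
  (dashed). The optimal path (thick) meets $b$ tangentially at
  $t^{J}=6$, $y^{J}=3$.}
\end{figure}

\medskip
\noindent\textbf{Theorem.} Let $t_{\fin}>0$, $\kappa_{\max}\geq1$ and
$0<\kappa_{\fin}<\kappa_{\max}$, with $\kappa_{\fin}\neq1$. There are
three cases.
\begin{enumerate}
\item\label{case1} \emph{Inaccessible target}, $t_{\fin}<t^{\min}$. No
  admissible protocol exists.
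\item\label{case2} \emph{Matched solution},
  $t^{\min}\leq t_{\fin}\leq t^{\unb}$. Let $y^{J}\in I$ be the root
  of $\theta(y^{J})=t_{\fin}$, and put
  \begin{equation}\label{eq:matched}
    m=v(y^{J}), \qquad t^{J}=\frac{y^{J}-1}{m}.
  \end{equation}
\item\label{case3} \emph{Linear solution}, $t_{\fin}>t^{\unb}$. Put
  $y^{J}=y_{\fin}$, $m=m_{\unb}$ and $t^{J}=t_{\fin}$.
\end{enumerate}
In cases \ref{case2} and \ref{case3}, exactly one admissible protocol
minimises the work. Its path is the $C^{1}$ function
\begin{equation}\label{eq:ystar}
  y^{*}(t)=
  \begin{cases}
    1+mt, & 0\leq t\leq t^{J},\\
    b(t), & t^{J}\leq t\leq t_{\fin}.
  \end{cases}
\end{equation}
The protocol has the end values \eqref{eq:bc-k} and, for
$0<t<t_{\fin}$,
\begin{equation}\label{eq:kstar}
  \kappa^{*}(t)=
  \begin{cases}
    \dfrac{1}{(1+mt)^{2}}-\dfrac{m}{1+mt}, & t<t^{J},\\[2ex]
    k, & t\geq t^{J}.
  \end{cases}
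\end{equation}
The minimum irreversible work is
\begin{equation}\label{eq:Wstar}
  W_{\irr}^{*}=m^{2}t^{J}+\ln\frac{y_{\fin}}{y^{J}}
  -\frac{k}{2}\left[y_{\fin}^{2}-(y^{J})^{2}\right].
\end{equation}

\medskip
\noindent\textit{Proof.} In case \ref{case1}, $b$ leaves the value $1$
at the negative time $t_{\fin}-t^{\min}$. Thus $\sigma[1-b(0)]<0$, and
$y(0)=1$ contradicts \eqref{eq:barrier}.

In case \ref{case2}, the equation $\theta(y^{J})=t_{\fin}$ reads
$t_{\fin}-t^{J}=\int_{y^{J}}^{y_{\fin}}ds/v(s)$. It says that
$b(t^{J})=y^{J}=1+mt^{J}$, and then $\dot{b}(t^{J})=v(y^{J})=m$. So
$y^{*}$ is $C^{1}$. In case \ref{case3}, $y^{*}=y_{\unb}$. In both
cases $y^{*}$ obeys \eqref{eq:bc-y}, its protocol \eqref{eq:inverse}
is \eqref{eq:kstar}, and
\begin{equation}\label{eq:slope}
  0<\sigma m\leq\sigma v(y^{J}).
\end{equation}
In case \ref{case3}, the last inequality comes from
$t_{\fin}>t^{\unb}$.

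Next we check the bounds. On the straight branch, $y^{*}$ lies between
$1$ and $y^{J}$, so $\sigma v(y^{*})\geq\sigma v(y^{J})$ because
$v'<0$. Together with \eqref{eq:slope}, this gives
\begin{subequations}
\begin{align}
  \sigma(\kappa^{*}-k)&=\frac{\sigma\left[v(y^{*})-m\right]}{y^{*}}
  \geq0,\\
  \sigma(1-\kappa^{*})&=\sigma\left[1-\frac{1}{(y^{*})^{2}}\right]
  +\frac{\sigma m}{y^{*}}>0 .
\end{align}
\end{subequations}
Thus $\kappa^{*}$ lies between $k$ and $1$ on this branch. It equals
$k$ on the other, and is therefore admissible.

Now let $y$ be any admissible path, and put $h=y-y^{*}$. We expand
$\dot{y}^{2}=(\dot{y}^{*})^{2}+\dot{h}^{2}+2\dot{y}^{*}\dot{h}$ and
integrate the last term by parts. No boundary terms arise, since
$\dot{y}^{*}$ and $h$ are continuous and $h(0)=h(t_{\fin})=0$. As
$\ddot{y}^{*}=0$ on the straight branch,
\begin{equation}\label{eq:excess}
  W_{\irr}[y]-W_{\irr}[y^{*}]
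  =\int_{0}^{t_{\fin}}\!dt\,\dot{h}^{2}
  -2\int_{t^{J}}^{t_{\fin}}\!dt\,\ddot{b}\,(y-b).
\end{equation}
The acceleration $\ddot{b}=v'(b)v(b)$ has the sign $-\sigma$, so
$\ddot{b}\,(y-b)\leq0$ by \eqref{eq:barrier}. Hence
$W_{\irr}[y]\geq W_{\irr}[y^{*}]$. Equality forces $\dot{h}=0$, that
is $y=y^{*}$, and then $\kappa=\kappa^{*}$ by \eqref{eq:inverse}.

Finally, $\dot{b}^{2}\,dt=v(b)\,db$ gives
\begin{equation}\label{eq:Wint}
  W_{\irr}[y^{*}]=m^{2}t^{J}+\int_{y^{J}}^{y_{\fin}}dz\,v(z),
\end{equation}
which is \eqref{eq:Wstar}. \hfill$\square$

\medskip
The shape of the protocol can be read off these formulas. It is
continuous on $(0,t_{\fin})$ because $y^{*}$ is $C^{1}$, and it jumps
at both ends because $\dot{y}^{*}\neq0$ there. It is also monotonic on
$(0,t_{\fin})$. Indeed, on the straight branch
$my^{*}=1-\kappa^{*}(y^{*})^{2}\leq1$, so that
$\dot{\kappa}^{*}=m(my^{*}-2)/(y^{*})^{3}$ has the sign
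$-\sigma$. Moreover, as $t_{\fin}$ grows from $t^{\min}$ to
$t^{\unb}$, $|y^{J}-1|$ increases and $|v(y^{J})|$ decreases, so the
joining time $t^{J}$ increases from $0$ to $t^{\unb}$.

\subsection{Decompression}

Here $v(z)=1/z$, the barrier is
$b(t)=\sqrt{y_{\fin}^{2}-2(t_{\fin}-t)}$, and
\begin{equation}
  \theta(z)=\frac{y_{\fin}^{2}-1}{2}+\frac{(z-1)^{2}}{2}.
\end{equation}
Setting $z=1$ and $z=y_{\fin}$ gives the two thresholds,
\begin{equation}\label{eq:times-d}
  t_{d}^{\min}=\frac{1-\kappa_{\fin}}{2\kappa_{\fin}}, \qquad
  t_{d}^{\unb}=\frac{1-\sqrt{\kappa_{\fin}}}{\kappa_{\fin}}.
\end{equation}
In terms of $r=\sqrt{1+2t_{\fin}-y_{\fin}^{2}}$, the matched solution
has
\begin{equation}
  y^{J}=1+r, \qquad m=\frac{1}{1+r}, \qquad t^{J}=r(1+r),
\end{equation}
and its irreversible work is
\begin{equation}\label{eq:W-d}
  W_{\irr,d}^{*}=\frac{r}{1+r}+\ln\frac{y_{\fin}}{1+r}.
\end{equation}
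None of these expressions involves $\kappa_{\max}$.

\subsection{Compression}

With $k=\kappa_{\max}$, the barrier is
\begin{equation}
  b(t)=\sqrt{\frac{1+(ky_{\fin}^{2}-1)\,e^{2k(t_{\fin}-t)}}{k}},
\end{equation}
and
\begin{equation}\label{eq:theta-c}
  \theta(z)=\frac{z(1-z)}{kz^{2}-1}
  +\frac{1}{2k}\ln\frac{kz^{2}-1}{ky_{\fin}^{2}-1}.
\end{equation}
The thresholds are now
\begin{subequations}\label{eq:times-c}
\begin{align}
  t_{c}^{\min}&=\frac{1}{2\kappa_{\max}}
  \ln\frac{\kappa_{\fin}(\kappa_{\max}-1)}{\kappa_{\max}-\kappa_{\fin}},\\
  t_{c}^{\unb}&=\frac{\sqrt{\kappa_{\fin}}-1}{\kappa_{\max}-\kappa_{\fin}}.
\end{align}
\end{subequations}
In Ref.~\cite{plata}, the matched solution is specified by the system
$1+mt^{J}=b(t^{J})$, $m=\dot{b}(t^{J})$, to be solved numerically. The
proof above shows that \eqref{eq:matched} solves this system, so it is
enough to invert the monotonic function \eqref{eq:theta-c}.

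\section{Phase diagram and average work}\label{sec:phase}

\subsection{Accessible states}

The phase diagram of Ref.~\cite{plata} is drawn in terms of
$\tau=\kappa_{\fin}t$. For decompression, \eqref{eq:times-d} becomes
\begin{equation}
  \tau_{d}^{\min}=\frac{1-\kappa_{\fin}}{2}, \qquad
  \tau_{d}^{\unb}=1-\sqrt{\kappa_{\fin}}.
\end{equation}
The suprema over $0<\kappa_{\fin}<1$ are the two critical times found
there. All these targets are accessible if and only if
$\tau_{\fin}\geq1/2$, and the linear solution serves for all of them
if and only if $\tau_{\fin}\geq1$. For compression, both thresholds in
\eqref{eq:times-c} vary continuously from $0$ to $\infty$ as
$\kappa_{\fin}$ goes from $1$ to $\kappa_{\max}$. The three cases then
occur for every $\tau_{\fin}>0$.

\subsection{Properties of the optimal work}

For $t^{\min}<t_{\fin}<t^{\unb}$, the first term of \eqref{eq:Wint} is
$(y^{J}-1)v(y^{J})$, so that
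$dW_{\irr}^{*}/dy^{J}=(y^{J}-1)v'(y^{J})$. Dividing by
\eqref{eq:theta-prime}, we get $dW_{\irr}^{*}/dt_{\fin}=-m^{2}$. Since
$|\dot{y}^{*}|\leq|m|$,
\begin{equation}
  \frac{d}{dt_{\fin}}\left(t_{\fin}W_{\irr}^{*}\right)
  =W_{\irr}^{*}-m^{2}t_{\fin}\leq0 .
\end{equation}
In view of \eqref{eq:Wu}, the ratio $W_{\irr}^{*}/W_{\irr,\unb}^{*}$
is thus largest at $t_{\fin}=t^{\min}$. For a decompression of that
duration, $r=0$ and
\begin{equation}
  W_{\irr,d}^{*}=-\frac{1}{2}\ln\kappa_{\fin}, \qquad
  W_{\irr,\unb}^{*}
  =2\,\frac{1-\sqrt{\kappa_{\fin}}}{1+\sqrt{\kappa_{\fin}}}.
\end{equation}
As $\kappa_{\fin}\to0$, the first diverges while the second tends to
$2$, in agreement with Ref.~\cite{plata}.

Identity \eqref{eq:excess} also gives information on protocols that
are not optimal. Because $h$ vanishes at both ends,
$2|h(t)|\leq\int_{0}^{t_{\fin}}ds\,|\dot{h}(s)|$. By the
Cauchy--Schwarz inequality, every admissible path then satisfies
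\begin{equation}
  \max_{t}\left[y(t)-y^{*}(t)\right]^{2}
  \leq\frac{t_{\fin}}{4}\left(W_{\irr}[y]-W_{\irr}^{*}\right).
\end{equation}
A path of nearly minimal work is uniformly close to the optimal one.

\section{Conclusions}\label{sec:conclusions}

The least work in an overdamped harmonic trap with
$0\leq\kappa\leq\kappa_{\max}$ is determined by two elementary facts:
the comparison \eqref{eq:comparison} and the identity
\eqref{eq:excess}. The first yields the minimum connection time, and
it also fixes the sign of the only term in the second that is not a
square. Since the candidate is compared directly with every admissible
path, there is no need for conjugate variables, for an analysis of
possible switchings, or for an existence theorem. Nor are the
competing paths assumed to be monotonic.

The value zero of the lower bound is not essential. For a lower bound
$0<\kappa_{\min}<\min(1,\kappa_{\fin})$, the theorem and its proof
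hold unchanged once we set $k=\kappa_{\min}$ for decompression,
because $v'<0$ and $\sigma v>0$ on $I$ remain true. On the other hand,
the argument does use the freedom of $\kappa$ to jump. Limiting the
rate of change of the control leads to a different
problem~\cite{muratore}, which we have not addressed.

\end{document}
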